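# A Sharp Dimension Threshold for the Two-Sample Posterior Bayes Factor to Be a Regular Bayes Factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** The posterior Bayes factor averages each likelihood over its own posterior, and is often criticized for using the data twice. We ask whether it is nevertheless the ordinary Bayes factor of some other pair of priors. We study the statistic of Jiang and Xu for the equality of two $p$-variate normal means, with total sample size $n\ge4$ and proper inverse Wishart priors of nonrandom scale. If $p\le n+1$, it equals the Bayes factor of two proper priors, which depend on the sample sizes but not on the observations. If $p\ge n+2$, no priors with everywhere finite marginal densities, proper or improper, reproduce it even up to a constant. Its power of order $\kappa>0$ is a Bayes factor whenever $\kappa\ge(p-1)/n$. For $p\ge n+2$ and the same class of priors, this bound is sharp up to an error exponentially small in $p$. It follows that the posterior Bayes factor test is admissible in every dimension, provided its critical value depends only on the grand mean and the total scatter matrix. A conditional critical value gives an admissible test of exact level.

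**Keywords:** high dimension; mean test; posterior Bayes factor; admissibility; non-central Wishart distribution

**MSC:** 62H15; 62C15; 62F15

## 1. Introduction

A Bayes factor converts prior odds into posterior odds, and the tests based on it minimize a Bayes risk. It is also sensitive to the priors, so several substitutes have been proposed. A substitute need not keep either property, and it is natural to ask which substitutes are themselves Bayes factors.

In this article, we put this question to the posterior Bayes factor of Aitkin [1]. For models with likelihoods $L_j$ and priors $\pi_j$, $j\in\{0,1\}$, it is

$$\frac{\bar L_1}{\bar L_0},\qquad \bar L_j=\frac{\int L_j^2\,\mathrm d\pi_j}{\int L_j\,\mathrm d\pi_j}.\tag{1}$$

The data enter both the likelihood and the distribution over which it is averaged. This has drawn criticism since the discussion of [1]; see also [2]. Jiang and Xu [3] computed (1) for the equality of two normal mean vectors. Their statistic remains defined when the dimension exceeds the sample size, and they calibrate it by a normal approximation.

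Many other tests are available for this problem. The inverse covariance matrix in Hotelling's statistic is removed in [4,5] and regularized in [6]. Random projections give an exact test in [7] and a Bayesian test in [8], and further tests derived from ordinary Bayes factors appear in [9,10]. These works mainly concern level, consistency and asymptotic power.

Two earlier lines of work are closer to our question. Berger and Pericchi [11] judge a default Bayes factor by whether it agrees asymptotically with an actual one, and ref. [12] applies this criterion to the fractional Bayes factor of [13]. In finite samples, Stein [14] proved the admissibility of Hotelling's test by convexity, and Kiefer and Schwartz [15] showed that it is a proper Bayes test. Hotelling's test requires $p\le n-2$, where $p$ is the dimension and $n$ the total sample size. To our knowledge, neither an exact representation nor admissibility has been established for the statistic of [3] in any dimension.

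We call a Bayes factor regular if both marginal densities are finite at every sample. For $n\ge4$ and proper inverse Wishart priors of nonrandom scale, we show that the statistic of [3] is a regular Bayes factor if and only if $p\le n+1$. A sufficiently high power of it is always one, and this yields admissibility in every dimension.

The construction combines a device from [15] with the existence theorem for non-central Wishart distributions [16–18]. The converse does not follow from the non-existence results in [17,18]. A Bayes factor determines the two marginals only up to an unknown common factor, and in high dimension the scatter matrices range over too small a set to determine a Laplace transform. We instead use analytic continuation along samples of low rank, which removes the unknown factor and forces an explicit function to be positive definite.

Section 2 gives the representation and its converse. Section 3 treats admissibility and exact calibration. Section 4 applies the results to the settings of [3], and Section 5 concludes. The proofs are in Appendix A.

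## 2. Priors Behind the Posterior Bayes Factor

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ unknown and positive definite. The hypotheses are

$$H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2.$$

Write $n=n_1+n_2$, let $W$ be the pooled within-sample scatter matrix, and put

$$Z=\frac{n_1\bar X+n_2\bar Y}{\sqrt n},\qquad U=\sqrt{\frac{n_1n_2}{n}}(\bar X-\bar Y),\qquad T=W+UU^\top .$$

An orthogonal transformation takes the observations to $(Z,U,R)$, where $R$ is $p\times(n-2)$ and $W=RR^\top$. These $n$ columns are independent and normal with covariance $\Sigma$. The matrix $R$ has mean zero, and $H_0$ states that $\mathrm EU=0$.

In [3], the means have flat priors, and $\Sigma$ has the prior $W_p^{-1}(m+1,V^{-1})$ under $H_0$ and $W_p^{-1}(m+2,V^{-1})$ under $H_1$. By Equation (6) of [3], the ratio (1) is

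$$\mathrm{PB}=2^{-p/2}\,\frac{[1+2U^\top(V^{-1}+2W)^{-1}U]^{(m+2n)/2}}{[1+U^\top(V^{-1}+W)^{-1}U]^{(m+n)/2}}.\tag{2}$$

We assume throughout that

$$n\ge4,\qquad m>p-2,\qquad V\text{ is nonrandom and positive definite}.\tag{3}$$

The condition on $m$ says that both inverse Wishart priors are proper. The asymptotic analysis in [3] goes on to choose $V$ from the data, and that choice is not covered here. Multiplying every observation by $V^{1/2}$, we may take $V=I$.

**Definition 1.** *A prior is a nonzero $\sigma$-finite measure on the parameter space. It is regular if its marginal density is finite at every sample. A statistic is a regular Bayes factor if it equals $f_1/f_0$ almost everywhere, where $f_0,f_1$ are the marginal densities of regular priors $\Pi_0,\Pi_1$ and $\Pi_0$ is concentrated on $H_0$.*

Three comments explain this definition.

1. Regularity makes $f_1/f_0$ well defined at every sample, as PB is. The priors of [3] are regular, and so is every proper prior with $\mathrm E|\Sigma|^{-n/2}<\infty$.
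2. Priors need not be normalized, so a positive multiple of a regular Bayes factor is again one.
3. No conjugacy, invariance or relation between the two priors is required. They may depend on $n_1,n_2,p,m$ and $V$.

We treat all powers of PB together. For $\kappa>0$, put

$$a=\frac{\kappa(m+2n)}2,\qquad b=\frac{\kappa(m+n)}2,\qquad c=a-b=\frac{\kappa n}2 .$$

Then $a>b>0$, and the matrix determinant lemma gives

$$\mathrm{PB}^\kappa=2^{-\kappa p/2}\,\frac{g(W)}{g(T)},\qquad g(A)=|I+2A|^{-a}\,|I+A|^{b}.\tag{4}$$

To write $g$ as a Laplace transform, we use the following result, which goes back to Bru [16].

**Lemma 1** ([17], Theorem 1.3)**.** *Let $s>0$, $2s\ge p-1$, and let $\Xi\succeq0$ be a $p\times p$ matrix. There is a probability distribution $\mathcal W(2s,\Xi)$ on the positive semidefinite matrices under which*

$$\mathrm E\,e^{-\mathrm{tr}(QA)/2}=|I+A|^{-s}\exp\{-\tfrac12\mathrm{tr}[\Xi A(I+A)^{-1}]\},\qquad A\succeq0 .$$

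Suppose that $n\kappa\ge p-1$. Draw $\Xi\sim\mathcal W(2a,0)$ and then $Q\sim\mathcal W(2c,\Xi)$. The resulting law $\nu$ of $Q$ satisfies

$$\int e^{-\mathrm{tr}(QA)/2}\,\nu(\mathrm dQ)=|I+A|^{-c}\,|I+A(I+A)^{-1}|^{-a}=g(A).\tag{5}$$

For $\gamma>0$, define

$$K_j=\int|I+Q/\gamma|^{-j/2}\,\nu(\mathrm dQ),\qquad \nu_j(\mathrm dQ)=K_j^{-1}|I+Q/\gamma|^{-j/2}\,\nu(\mathrm dQ).$$

Following the device of [15], we add a fixed matrix to the random precision and give the means the complementary covariance. That is, we set $\Sigma=(\gamma I+Q)^{-1}$ and $\Psi=\gamma^{-1}I-\Sigma\succeq0$, and take

$$\begin{aligned}\Pi_0:&\quad Q\sim\nu_{n-1},&&\mu_1=\mu_2\sim N_p(0,\Psi/n)\ \text{ given }Q,\\ \Pi_1:&\quad Q\sim\nu_{n-2},&&\mu_i\sim N_p(0,\Psi/n_i)\ \text{ independently given }Q.\end{aligned}\tag{6}$$

**Theorem 1.** *Assume (3), and let $\kappa>0$ satisfy $n\kappa\ge p-1$. The priors (6) are proper, regular, and concentrated on $H_0$ and $H_1$, respectively. For some $\gamma>0$, their Bayes factor equals $\mathrm{PB}^\kappa$ at every sample.*

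We turn to the converse. The next lemma gives a necessary condition in which the unknown priors no longer appear.

**Lemma 2.** *Assume (3). If $\mathrm{PB}^\kappa$ is a regular Bayes factor, then for every $w\in\mathbb R^p$ the function*

$$v\longmapsto\frac{g(ww^\top+vv^\top)}{g(ww^\top)}\tag{7}$$

*is a characteristic function on $\mathbb R^p$.*

The observations span at most $n$ dimensions, but (7) must be positive definite in all $p$. Letting $|w|\to\infty$ turns this into a numerical condition. With $(x)_k$ denoting the rising factorial, put

$$F(\delta)={}_2F_1(a,-\delta;c;\tfrac12)=\sum_{k=0}^\infty\frac{(-\delta)_k}{k!}\,\rho_k,\qquad \rho_k=\frac{(a)_k}{2^k(c)_k}.\tag{8}$$

**Lemma 3.** *If (7) is a characteristic function for every $w$, then $F(d/2-c)\ge0$ for $d=1,\dots,p-1$.*

These inequalities fail shortly below the range of Theorem 1. Let

$$\ell=\lceil(p-1)/6\rceil,\qquad \varepsilon_p=\min\{1,\;2\ell^2(4/5)^{\ell}\}.$$

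**Theorem 2.** *Assume (3), and let $\kappa>0$. The statistic $\mathrm{PB}^\kappa$ is not a regular Bayes factor in either of the following cases:*

1. *$n\kappa\le p-3$;*
2. *$p\ge n+2$ and $n\kappa\le p-1-\varepsilon_p$.*

Since $\varepsilon_p\le1$, taking $\kappa=1$ in Theorems 1 and 2 gives the threshold.

**Corollary 1.** *Under (3), the posterior Bayes factor (2) is a regular Bayes factor if and only if $p\le n+1$. In that case, both priors can be taken proper.*

Above the threshold, a representation can be recovered by leaving the model and assuming that the data lie in an unknown subspace of dimension $n$.

**Proposition 1.** *Assume (3) and $p>n$. If covariance matrices of rank $n$ are allowed, there are proper priors under $H_0$ and $H_1$ whose marginal laws $M_0,M_1$ are equivalent to Lebesgue measure and satisfy $\mathrm dM_1/\mathrm dM_0=\mathrm{PB}$.*

## 3. An Exact and Admissible Test

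A test $\phi$ is admissible if no test has rejection probability at most that of $\phi$ throughout $H_0$ and at least that of $\phi$ throughout $H_1$, with strict inequality somewhere. The logarithm of (2) is a difference of two convex functions of $(U,T)$, so the criterion of [14] does not apply directly. However, PB and $\mathrm{PB}^\kappa$ order the samples in the same way, and Theorem 1 applies to some $\kappa$ in every dimension.

The null distribution of PB depends on $\Sigma$. We remove this dependence by conditioning on $S=(Z,T)$, which is sufficient under $H_0$, as in the rotation tests of [19]. Let $t_1,\dots,t_{n-1}$ be the nonzero eigenvalues of $T$, padded with zeros if necessary. For general $V$, use those of $VT$.

**Lemma 4.** *Under (3) and $H_0$, the conditional distribution of $\mathrm{PB}$ given $S$ is that of*

$$2^{-p/2}\Big(\sum_{i=1}^{n-1}\frac{\xi_i^2}{1+2t_i}\Big)^{-(m+2n)/2}\Big(\sum_{i=1}^{n-1}\frac{\xi_i^2}{1+t_i}\Big)^{(m+n)/2},\tag{9}$$

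*where $\xi$ is uniform on the unit sphere of $\mathbb R^{n-1}$. Almost surely, this distribution has no atoms.*

**Theorem 3.** *Assume (3), with $p\ge1$ arbitrary. For every measurable function $q$ with values in $[0,\infty)$, the test*

$$\phi=\mathbf 1\{\mathrm{PB}>q(S)\}$$

*is admissible. Any test that is at least as good as $\phi$ equals $\phi$ almost everywhere.*

For $0<\alpha<1$, let $q_\alpha(S)$ be the $1-\alpha$ quantile of (9). Lemma 4 and Theorem 3 give the following conclusion.

**Corollary 2.** *Under (3), the test $\mathbf 1\{\mathrm{PB}>q_\alpha(S)\}$ rejects with probability exactly $\alpha$ at every point of $H_0$. No level $\alpha$ test is as powerful at every alternative and more powerful at some alternative.*

## 4. An Example

The simulations in [3] have $n=140$, $p=1000$ and $m=2000$. Take $\kappa=1$ and $d=n+2$ in Lemma 3. The series (8) then has two terms, and

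$$F(1)=1-\frac{a}{2c}=-\frac{m}{2n}<0 .$$

So PB is not a regular Bayes factor for any nonrandom $V$. On the other hand, $\mathrm{PB}^\kappa$ is one for every $\kappa\ge999/140\approx7.136$. Here $\ell=167$ and $\varepsilon_p<4\times10^{-12}$, so Theorem 2 excludes every $\kappa\le999/140-3\times10^{-14}$.

The tumor data in [3] have $n=54$. Under (3), the posterior Bayes factor computed from a prespecified set of genes is a regular Bayes factor exactly when the set has at most 55 genes. Under the normal model, the test of Corollary 2 is exact and admissible for a set of any size. Its critical value depends on at most 53 eigenvalues and can be evaluated by simulating (9).

## 5. Conclusions

Under (3), the two-sample posterior Bayes factor is a regular Bayes factor exactly when $p\le n+1$. Beyond that dimension it loses this interpretation, but the tests of Theorem 3 remain admissible. The priors (6) change with the sample sizes, so they do not answer objections to (1) that compare different sample sizes.

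Two cases are left open. For $p\ge n+2$, we have not excluded priors on nonsingular covariance matrices whose marginal densities are infinite on a null set of samples. We also do not know whether the test implemented in [3], with a scale and a critical value computed from $W$, is admissible.

## Appendix A. Proof

**Proof of Theorem 1.** For $A\succeq0$,

$$2^{-ap}|I+A|^{-c}\le g(A)\le|I+A|^{-c}.\tag{A1}$$

By (5), $\nu(\{0\})=\lim_{t\to\infty}g(tI)=0$. Hence $\Psi\ne0$ almost surely, and $\Pi_1$ is concentrated on $H_1$. Both priors are proper because $0<K_j\le1$.

Given $Q$, integrate out the means. Under $\Pi_0$, the column $Z$ becomes $N_p(0,\gamma^{-1}I)$. Under $\Pi_1$, both $Z$ and $U$ do. The other columns are $N_p(0,\Sigma)$, and all columns are independent. The density of $N_p(0,\Sigma)$ relative to $N_p(0,\gamma^{-1}I)$ is $|I+Q/\gamma|^{1/2}e^{-x^\top Qx/2}$.

Let $\varphi_\gamma$ be the joint density of $n$ independent $N_p(0,\gamma^{-1}I)$ vectors. The determinants cancel against the weights in $\nu_{n-1}$ and $\nu_{n-2}$, so (5) gives, at every sample,

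$$f_0=\varphi_\gamma\,\frac{g(T)}{K_{n-1}},\qquad f_1=\varphi_\gamma\,\frac{g(W)}{K_{n-2}}.\tag{A2}$$

Thus the priors are regular. By (4), it remains to solve $r(\gamma)=2^{-\kappa p/2}$, where $r=K_{n-1}/K_{n-2}$. By dominated convergence, $r$ is continuous and tends to $1$ as $\gamma\to\infty$. It suffices to show that its limit as $\gamma\downarrow0$ is less than $2^{-\kappa p/2}$.

In the rest of this proof, the entries of $(U,R)$ are independent standard normal variables. Integrating (A2) gives

$$r(\gamma)=\frac{\mathrm E\,g(T/\gamma)}{\mathrm E\,g(W/\gamma)}.$$

Suppose first that $\mathrm E|W|^{-c}<\infty$, so that $p\le n-2$. For positive definite $A$, the quantity $\gamma^{-cp}g(A/\gamma)$ is at most $|A|^{-c}$ and tends to $2^{-ap}|A|^{-c}$. Wilks' ratio $\Lambda=|W|/|T|$ is independent of $T$ and has mean $1-p/(n-1)$. Dominated convergence and Jensen's inequality give

$$\lim_{\gamma\downarrow0}\frac1{r(\gamma)}=\frac{\mathrm E|W|^{-c}}{\mathrm E|T|^{-c}}=\mathrm E\Lambda^{-c}\ge\Big(1-\frac p{n-1}\Big)^{-c}>e^{cp/n}>2^{\kappa p/2}.$$

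Suppose next that $\mathrm E|W|^{-c}=\infty$, which includes the case of singular $W$. Let $\zeta$ be the component of $U$ along a unit eigenvector for $\lambda_{\min}(W)$. It is standard normal and independent of $W$, and

$$|\gamma I+T|\ge|\gamma I+W|\Big(1+\frac{\zeta^2}{\gamma+\lambda_{\min}(W)}\Big).$$

Splitting according to whether $\lambda_{\min}(W)\ge\epsilon$ and using (A1), we obtain

$$2^{-ap}\,r(\gamma)\le\frac{\mathrm E|\gamma I+T|^{-c}}{\mathrm E|\gamma I+W|^{-c}}\le\frac{\epsilon^{-cp}}{\mathrm E|\gamma I+W|^{-c}}+\mathrm E\Big(1+\frac{\zeta^2}{\gamma+\epsilon}\Big)^{-c}.$$

The first term on the right tends to zero as $\gamma\downarrow0$, by monotone convergence. Letting $\epsilon\downarrow0$ afterwards shows that $r(\gamma)\to0$. □

**Proof of Lemma 2.** Write $\Omega=\Sigma^{-1}$ and $\theta=\Omega\,\mathrm EU$. The sampling density satisfies

$$f(z,u,R)=f(z,0,0)\exp\{\theta^\top u-\tfrac12\mathrm{tr}(\Omega T)\},\qquad T=uu^\top+RR^\top.$$

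Fix $z$ such that $f_1=\mathrm{PB}^\kappa f_0$ for almost all $(u,R)$. By regularity, the measures $\mathrm d\lambda_j=f(z,0,0)\,\mathrm d\Pi_j$ are finite and nonzero. Hence

$$h(A)=\frac{2^{-\kappa p/2}}{g(A)}\int e^{-\mathrm{tr}(\Omega A)/2}\,\mathrm d\lambda_0$$

is positive and continuous on $\{A\succeq0\}$. By (4), for almost all $(u,R)$,

$$\int\exp\{\theta^\top u-\tfrac12\mathrm{tr}(\Omega T)\}\,\mathrm d\lambda_1=h(T)\,g(RR^\top).\tag{A3}$$

For fixed $u$, the integrand is bounded by its value at $R=0$, which is integrable by regularity. Both sides are therefore continuous in $R$, and for almost every $u$ the identity holds for all $R$. By polar coordinates, almost every unit vector $e$ has the following property: for almost every real $\tau$, (A3) holds at $u=\tau e$ for all $R$.

Fix such an $e$, a vector $w$, and $\sigma>0$. Since $n\ge4$, the matrix $R$ has at least two columns. For $|\tau|<\sqrt\sigma$, take

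$$u=\tau e,\qquad R=\big(w,\ \sqrt{\sigma-\tau^2}\,e,\ 0,\dots,0\big).$$

Then $T$ equals $T_\sigma=ww^\top+\sigma ee^\top$, which does not depend on $\tau$. Put $\alpha_j=j\,e^\top(I+jww^\top)^{-1}e>0$ for $j=1,2$. For almost all such $\tau$, (A3) reads

$$\int e^{\tau\theta^\top e}\,e^{-\mathrm{tr}(\Omega T_\sigma)/2}\,\mathrm d\lambda_1=h(T_\sigma)\,g(ww^\top)\,\frac{[1+\alpha_1(\sigma-\tau^2)]^{b}}{[1+\alpha_2(\sigma-\tau^2)]^{a}}.\tag{A4}$$

The left side is a Laplace transform that is finite on $(-\sqrt\sigma,\sqrt\sigma)$, so it is holomorphic in the strip $|\mathrm{Re}\,\tau|<\sqrt\sigma$. In this strip $\mathrm{Re}(\sigma-\tau^2)>0$, so the right side is holomorphic as well. Thus (A4) holds throughout the strip.

Set $\tau=it$ with $t$ real, and let $\sigma\downarrow0$. Since $\lambda_1$ is finite and $h$ is continuous,

$$\int e^{i\theta^\top v}\,e^{-w^\top\Omega w/2}\,\mathrm d\lambda_1=h(ww^\top)\,g(ww^\top+vv^\top)$$

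for $v=te$. Such vectors are dense and both sides are continuous in $v$, so this holds for all $v$. Dividing by the value at $v=0$ proves the lemma. □

**Proof of Lemma 3.** Fix $1\le d\le p-1$. In (7), take $w=(t,0,\dots,0)$ and $v=(tx,y,0,\dots,0)$, where $x\in\mathbb R$ and $y\in\mathbb R^d$. As $t\to\infty$, the function converges to

$$\psi(x,y)=(1+x^2+2|y|^2)^{-a}\,(1+x^2+|y|^2)^{b}.$$

By Lévy's continuity theorem, $\psi$ is a characteristic function. The binomial series converges absolutely because $|y|^2/(1+x^2+2|y|^2)\le1/2$. Together with the gamma integral, it gives

$$\psi(x,y)=\sum_{k=0}^\infty\frac{(-b)_k}{k!}\,\frac{|y|^{2k}}{(1+x^2+2|y|^2)^{c+k}}=\frac1{\Gamma(c)}\int_0^\infty s^{c-1}e^{-s(1+x^2)}J(\sqrt s\,y)\,\mathrm ds,\tag{A5}$$

where

$$J(y)=e^{-2|y|^2}\sum_{k=0}^\infty\frac{(-b)_k}{(c)_k}\,\frac{|y|^{2k}}{k!}.$$

There is a constant $C$ with $|(-b)_k|/(c)_k\le C(3/2)^k$ for all $k$. Hence $|J(y)|\le Ce^{-|y|^2/2}$, and $J$ may be integrated term by term. By Euler's transformation ([20], 15.8.1),

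$$\int_{\mathbb R^d}J(y)\,\mathrm dy=\Big(\frac\pi2\Big)^{d/2}{}_2F_1\big(-b,\tfrac d2;c;\tfrac12\big)=\pi^{d/2}\,2^{-a}\,F(d/2-c).\tag{A6}$$

Choose a nonzero, smooth, even function $\chi\ge0$ supported in $\{1\le|\eta|\le2\}$, and put $\hat\chi(x)=\int e^{ix\eta}\chi(\eta)\,\mathrm d\eta$. Then

$$\omega(s):=\int e^{-sx^2}\hat\chi(x)\,\mathrm dx=\sqrt{\pi/s}\int e^{-\eta^2/(4s)}\chi(\eta)\,\mathrm d\eta$$

is positive and at most a constant times $s^{-1/2}e^{-1/(4s)}$.

For $\epsilon>0$, the integrable function $\hat\chi(x)e^{-\epsilon|y|^2}$ has a nonnegative Fourier transform. Its integral against the characteristic function $\psi$ is therefore nonnegative. By (A5) and Fubini's theorem,

$$\int_0^\infty s^{c-1-d/2}e^{-s}\omega(s)\Big[\int_{\mathbb R^d}J(y)\,e^{-\epsilon|y|^2/s}\,\mathrm dy\Big]\mathrm ds\ge0 .$$

The weight outside the brackets is positive and integrable, and the bracket is bounded in absolute value by $\int|J|$. Letting $\epsilon\downarrow0$ gives $\int J\ge0$, and (A6) completes the proof. □

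**Proof of Theorem 2.** By Lemmas 2 and 3, it suffices to find an integer $d$ with $1\le d\le p-1$ and $F(d/2-c)<0$.

*Case 1.* Here $0<2c\le p-3$, so $m>0$ and $a>2c$. If $2c$ is an integer, take $d=2c+2$, for which $F(1)=1-a/(2c)<0$.

Otherwise, put $d_0=\lceil2c\rceil\le p-3$ and $\delta=d_0/2-c\in(0,1/2)$. If $F(\delta)<0$, take $d=d_0$. Suppose that $F(\delta)\ge0$. Gauss's contiguous relation ([20], 15.5.11) gives

$$(c+\delta)F(\delta+1)=\Big(c-\frac a2+\frac{3\delta}2\Big)F(\delta)-\frac\delta2F(\delta-1)\le\frac\delta2\,[3F(\delta)-F(\delta-1)].$$

For $k\ge1$, we have $\rho_k\ge2^{1-k}$, $(-\delta)_k<0$ and $(1-\delta)_k>0$. Comparison with the binomial series gives

$$F(\delta)\le1+2(2^{-\delta}-1),\qquad F(\delta-1)\ge1+2(2^{1-\delta}-1).$$

Therefore $3F(\delta)-F(\delta-1)\le2^{1-\delta}-2<0$. It follows that $F(\delta+1)<0$, and we take $d=d_0+2$.

*Case 2.* By Case 1, we may assume that $2c>p-3\ge3$. Take $d=p-1$, so that $\delta=d/2-c$ lies in $[\varepsilon_p/2,1)$. Then

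$$F(\delta)=1-\sum_{k\ge1}\beta_k\rho_k,\qquad \beta_k=\frac\delta k\prod_{j=1}^{k-1}\Big(1-\frac\delta j\Big)>0 .$$

Since $m>p-2\ge n$, we have $a>3c$, and so

$$\rho_k>\prod_{j=0}^{k-1}\frac{3c+j}{2c+2j},\qquad k\ge1.\tag{A7}$$

Suppose that $\delta\ge1/2$. Each factor in (A7) is nondecreasing in $c$, and at $c=3/2$ the first three are $3/2$, $11/10$ and $13/14$. Thus $\rho_1,\rho_2,\rho_3>3/2$. Moreover,

$$\beta_1+\beta_2+\beta_3=1-(1-\delta)\Big(1-\frac\delta2\Big)\Big(1-\frac\delta3\Big)\ge\frac{11}{16}.$$

Hence $F(\delta)<1-33/32<0$.

Suppose that $\delta<1/2$. Then $\varepsilon_p<1$, so $\delta\ge\ell^2(4/5)^\ell$. Also, $c>(p-2)/2\ge3(\ell-1)$. Every factor in (A7) with $j\le\ell-1$ is therefore at least $5/4$, and $\rho_\ell>(5/4)^\ell$. From $1-\delta/j\ge j/(j+1)$ we get $\beta_\ell\ge\delta/\ell^2$. Thus $\beta_\ell\rho_\ell>1$, and again $F(\delta)<0$. □

**Proof of Proposition 1.** Take $\kappa=1$ and carry out the construction (6) in dimension $n$, with the same $a,b,c$. Lemma 1 applies because $2c=n$. In this dimension $W$ is singular, so the proof of Theorem 1 shows that $r$ takes every value in $(0,1)$. Choose $\gamma$ with $r(\gamma)=2^{-p/2}$.

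Draw independently a uniformly distributed $p\times n$ matrix $P$ with $P^\top P=I$, and replace $(\mu_1,\mu_2,\Sigma)$ by $(P\mu_1,P\mu_2,P\Sigma P^\top)$. The data matrix becomes $PD$, where the $n\times n$ matrix $D$ has the densities (A2). Since $g(PAP^\top)=g(A)$, the ratio of these densities at $D$ is $\mathrm{PB}(PD)$. Hence $\mathrm dM_1=\mathrm{PB}\,\mathrm dM_0$.

The law $M_0$ is invariant under orthogonal transformations of $\mathbb R^p$, and the Gram matrix $D^\top D$ has a positive density on the positive definite cone. The standard normal law on $p\times n$ matrices has the same two properties, so the two laws are equivalent. Since $\mathrm{PB}>0$, the same holds for $M_1$. □

**Proof of Lemma 4.** Put $H=(U,R)$ and $G=H^\top H$. Then $T=HH^\top$, and $G$ has eigenvalues $t_1,\dots,t_{n-1}$. Under $H_0$, multiplying $H$ on the right by an independent Haar orthogonal matrix changes neither $S$ nor the law of the data. It replaces $U$ by $H\xi$, with $\xi$ uniform on the sphere. For $j=1,2$,

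$$\frac{|I+j(T-H\xi\xi^\top H^\top)|}{|I+jT|}=1-j\,\xi^\top H^\top(I+jT)^{-1}H\xi=\xi^\top(I+jG)^{-1}\xi .$$

Substituting in (4) with $\kappa=1$ and diagonalizing $G$ gives (9).

At the $i$th coordinate vector, (9) equals $2^{-p/2}(1+2t_i)^{(m+2n)/2}(1+t_i)^{-(m+n)/2}$, which is strictly increasing in $t_i$. Almost surely, $G$ is not a multiple of the identity. Then (9) is a nonconstant real analytic function on a connected sphere, and its level sets have measure zero. □

**Proof of Theorem 3.** We combine Theorem 1 with the classical argument by Neyman structure ([21], Section 4.3). Let $\phi'$ be at least as good as $\phi$, and put $\Delta=\phi'-\phi$. Power functions are continuous and every null point is a limit of alternatives, so $\mathrm E\Delta=0$ throughout $H_0$.

The null model is an exponential family with natural statistic $(Z,ZZ^\top+T)$ and an open natural parameter set. Hence $S$ is complete and sufficient, whether or not $T$ is singular, and $\mathrm E(\Delta\mid S)=0$ under $H_0$.

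Take $\kappa=p/n$ and the priors of Theorem 1. Let $\mathrm E_0$ denote expectation under $f_0$. Since $f_0$ is a mixture of null densities, $\mathrm E_0(\Delta\mid S)=0$. Since $\mathrm E\Delta\ge0$ throughout $H_1$,

$$\mathrm E_0(\Delta\,\mathrm{PB}^\kappa)=\int\Delta f_1\ge0 .$$

On the other hand,

$$\mathrm E_0(\Delta\,\mathrm{PB}^\kappa\mid S)=\mathrm E_0\big(\Delta\,[\mathrm{PB}^\kappa-q(S)^\kappa]\mid S\big),$$

and $\Delta\,[\mathrm{PB}^\kappa-q(S)^\kappa]\le0$ pointwise by the definition of $\phi$. This product must therefore vanish almost surely. By Lemma 4, the event $\mathrm{PB}=q(S)$ has probability zero. Since $f_0>0$ everywhere, $\Delta=0$ almost everywhere. □
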